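# Multi-Task Learning from Local Agreement: A Sharp Threshold under Covariate Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task relatedness is usually assessed on pairs or small groups of tasks, whereas guarantees for multi-task learning assume a structure common to all tasks. We determine when the first implies the second in $d$-dimensional linear regression with unknown, possibly singular task covariances. Suppose that $k$ random tasks can be fitted by nearly the same predictor, and that each task's average covariate-overlap matrix is at least $\gamma$ times its second-moment matrix. We prove that, up to logarithmic factors, $d(1-\gamma)^k$ observations per task are necessary and sufficient for learning new tasks. Below this number, there are task populations on which no procedure improves appreciably on predicting zero, even with infinitely many training tasks. Above it, a new task can be predicted from its unlabeled covariates alone. Thus $n$ observations per task require agreement among about $\log(d/n)$ tasks, compared with at least order $d/n$ without overlap. The upper bound rests on a structure theorem that derives a common component and a low-dimensional shared representation from local agreement. For pairs, exact agreement with 99% overlap still requires order $d$ observations per task. At that size, an estimator using logarithmically many pairs per task is nearly minimax optimal.

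## 1. Introduction

Multi-task learning (MTL) is most valuable when each task has far fewer observations than parameters. Before tasks are combined, their relatedness is commonly examined on pairs or small groups (Standley et al., 2020; Fifty et al., 2021; Li et al., 2023). This practice raises a statistical question: how many tasks must agree at a time before their agreement is of use for learning?

Covariate heterogeneity makes the question difficult. If all tasks have the same covariate distribution, agreement of pairs is equivalent to agreement of all tasks. Otherwise, tasks may admit a common predictor merely because they observe different directions. For example, let each task observe a random subspace of dimension $\lfloor d/k\rfloor$ and have an independent random coefficient. Any $k$ tasks are then fitted exactly by one predictor, but nothing can be shared. Without further conditions, tasks of size $n$ therefore need agreement in groups of order $d/n$. A natural remedy is to require that the covariates overlap.

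Existing theory falls into two broad groups. The first assumes a global structure, such as a common center (Duan and Wang, 2023; Kim, 2026) or a shared representation (Du et al., 2021; Aliakbarpour et al., 2024; Cai et al., 2026). The second compares two tasks, through their ideal joint error (Ben-David et al., 2010) or their covariance alignment (Wu et al., 2020). Sui et al. (2025) extend the second view to many tasks. Their COVER-MTL method sums the costs of pooling each pair, and they show that this cost is governed by a covariate-overlap matrix. They also define costs for larger groups, without ranking the resulting prediction risks, and ask when sampling task pairs retains the statistical benefit. These results do not determine what can be learned from local agreement, or how large the tasks must be.

Local-to-global questions have a longer history elsewhere. Helly's theorem passes from groups of $d+1$ convex sets to the whole family. Its dimension-free version has squared error of order $1/k$ for groups of size $k$ (Adiprasito et al., 2020). Agreement tests give analogous statements for functions on overlapping sets (Dinur and Kaufman, 2017). In a width-limited model of shared representations, conflicts can first appear at any prescribed group size (*Tensor Geometry of Shared Representations*, 2026). Closest to our upper bounds is the sampling theory of least squares, where bounded leverage leads to a factor $\log d$ (Cohen et al., 2013). None of these results gives the number of observations needed per task.

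We determine this number up to logarithmic factors. If groups of $k$ tasks nearly agree and the covariate overlap is $\gamma$, it is $d(1-\gamma)^k$. Each additional task in the groups thus reduces the required sample size by the factor $1-\gamma$. At $k\approx\log d/\log\{1/(1-\gamma)\}$, one predictor fits the whole population. For smaller $k$, there is a common component and a representation of dimension about $d(1-\gamma)^k$ in which *pairs* of tasks agree. The architecture of COVER-MTL is therefore a consequence of local agreement of any order.

The matching lower bounds use Gaussian tasks and hold even if the task population is known. They show that pairwise agreement can be worthless for small tasks, even when it is exact and the overlap is 99%. On the same populations, order $d$ unlabeled covariates per task make accurate prediction possible with one label per training task. Information about the covariate distributions can thus decide whether MTL helps at all.

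Section 2 defines the model and the estimator, and Section 3 gives an efficient version for pairs. Section 4 states the results, and Section 5 discusses their limits. Appendices A and B contain the supporting theory and the proofs.

## 2. Local Agreement and Covariate Overlap

This section defines agreement and overlap at the population level and then introduces the estimator.

### 2.1 Preliminaries

A task $\tau$ is a distribution of $(X,Y)\in\mathbb R^d\times\mathbb R$ with
$$\mathbb E_\tau(Y\mid X)=X^\top\beta_\tau,\qquad \Sigma_\tau=\mathbb E_\tau XX^\top .$$
The vector $X$ may be the output of any fixed feature map. Following Baxter (2000), tasks are drawn independently from an *environment* $\mu$. The uniform distribution on a finite collection is a special case. We assume that $\mathbb E\operatorname{tr}\Sigma_\tau$ and $\mathbb E\beta_\tau^\top\Sigma_\tau\beta_\tau$ are finite.

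Write $[m]=\{1,\ldots,m\}$ and $\|v\|_A^2=v^\top Av$. The Moore–Penrose inverse is $A^\dagger$, and $[y]_B$ denotes $y$ clipped to $[-B,B]$. Constants $c,C>0$ are universal, while $c_\gamma,C_\gamma$ depend only on $\gamma$.

**Assumption 1 (Scale and tails).** Almost surely, $\|\beta_\tau\|_{\Sigma_\tau}\le1$ and $\mathbb E_\tau\exp(Y^2/8)\le2$. Moreover, $\mathbb E_\tau\exp\{(v^\top X)^2/4\}\le2$ whenever $\|v\|_{\Sigma_\tau}\le1$.

The tail conditions hold for centered Gaussian covariates with any covariance and Gaussian noise of variance at most one.

### 2.2 Pooling Costs

For independent tasks $\tau_1,\ldots,\tau_k$, define
$$\mathcal C(\tau_1,\ldots,\tau_k)=\min_{a\in\mathbb R^d}\sum_{i=1}^k\|\beta_{\tau_i}-a\|^2_{\Sigma_{\tau_i}},\qquad \Delta_k=\mathbb E\,\mathcal C(\tau_1,\ldots,\tau_k).$$
Here $\mathcal C$ is the multiway pooling cost of Sui et al. (2025). The cost of using one predictor for the whole environment is
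$$\Delta_\infty=\min_\theta\mathbb E\|\beta_\tau-\theta\|_{\Sigma_\tau}^2 .$$
Clearly $\Delta_k$ is nondecreasing over finite $k$, and $\Delta_k\le k\Delta_\infty$. We are interested in what a small $\Delta_k$ implies.

### 2.3 Covariate Overlap

For $A,B\succeq0$, let $\Omega(A,B)=2A(A+B)^\dagger B$, which is twice the parallel sum of Anderson and Duffin (1969). Proposition 1 of Sui et al. (2025) states that this matrix is symmetric and that
$$\|v\|^2_{\Omega(A,B)}=2\min_a\{\|v-a\|_A^2+\|a\|_B^2\}. \tag{1}$$
With $\Omega_{\tau\sigma}=\Omega(\Sigma_\tau,\Sigma_\sigma)$, it follows that $\mathcal C(\tau,\sigma)=\frac12\|\beta_\tau-\beta_\sigma\|^2_{\Omega_{\tau\sigma}}$. Thus $\Delta_2$ is the population COVER-MTL penalty, up to normalization.

**Assumption 2 (Average overlap).** For some $\gamma\in(0,1)$ and almost every $\tau$,
$$D_\tau:=\mathbb E_{\sigma\sim\mu}\,\Omega_{\tau\sigma}\succeq\gamma\,\Sigma_\tau .$$

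Assumption 2 says that, on average, another task shares a fraction $\gamma$ of each direction used by task $\tau$. It is invariant to changes of coordinates and places no bound on condition numbers. Individual pairs may have no overlap. For example, six equally likely covariate groups, as in the simulations of Sui et al. (2025), satisfy it with $\gamma=1/6$.

### 2.4 Learning Protocol and Estimator

The learner sees $T$ training tasks. Task $i$ supplies $n$ unlabeled covariates, with empirical second-moment matrix $\widehat\Sigma_i$, and one further labeled observation $(X_i,Y_i)$. A new task $\tau$ supplies only $n$ unlabeled covariates, with matrix $\widehat\Sigma$. At a fresh covariate $X$ from that task, the excess risk is
$$\mathcal E(\widehat f)=\mathbb E\{\widehat f(\widehat\Sigma,X)-X^\top\beta_\tau\}^2 ,$$
where the expectation covers all randomness. Using the covariate distribution as an input to the predictor goes back to Blanchard et al. (2011).

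Our lower bounds give the learner more. Let $r_n(\mu)$ be the smallest excess risk of any predictor that knows $\mu$ and sees $n$ *labeled* observations from the new task. Then $r_n(\mu)\le\mathcal E(\widehat f)$ for every learner and every $T$.

Fix $\varepsilon\in(0,1/2]$. With a sufficiently large universal constant $C_1$, set
$$L=\log\frac d{\gamma\varepsilon},\qquad J=\lceil C_1L/\gamma\rceil,\qquad B^2=C_1\log(1/\varepsilon).$$
The parameter $\vartheta$ consists of $\theta\in\mathbb R^d$, $Z\in\mathbb R^{d\times d}$, and $J$ prototypes $(A_j,b_j)$ with $A_j\succeq0$ and $b_j\in\mathbb R^d$. Define
$$\widehat\Omega_j=\Omega(Z\widehat\Sigma Z^\top,A_j),\qquad \Lambda=\frac1J\sum_{j=1}^J\widehat\Omega_j,\qquad \widehat b=\Lambda^\dagger\frac1J\sum_{j=1}^J\widehat\Omega_jb_j,$$
$$f_\vartheta(\widehat\Sigma,x)=\theta^\top x+(Zx)^\top\widehat b. \tag{2}$$
The vector $\widehat b$ is the overlap-weighted center from Appendix D of Sui et al. (2025), with free prototypes replacing their fitted tasks. Our estimator is $\widehat f=[f_{\widehat\vartheta}]_B$, where $\widehat\vartheta$ minimizes
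$$\frac1T\sum_{i=1}^T\big\{[Y_i]_B-[f_\vartheta(\widehat\Sigma_i,X_i)]_B\big\}^2 \tag{3}$$
to within $1/T$. It does not depend on the order $k$.

## 3. Computation

Criterion (3) is nonconvex. When only pairwise agreement is used, we can set $\theta=0$ and $Z=I$ and take the matrices $A_j$ from the data. The predictor is then linear in $(b_1,\ldots,b_J)$.

> **Algorithm 1: Anchored overlap regression**
>
> 1. Set $A_j=\widehat\Sigma_j$ for $j\in[J]$, and $H=d/(\gamma\varepsilon^2)$.
> 2. With $Z=I$, define the feature vector
> $$\varphi(\widehat\Sigma,x)=J^{-1}\,\mathbf 1\{\|x\|^2_{\Lambda^\dagger}\le H\}\,\big(\widehat\Omega_j\Lambda^\dagger x\big)_{j\in[J]}\in\mathbb R^{Jd}.$$
> 3. Regress $[Y_i]_B$ on $\varphi(\widehat\Sigma_i,X_i)$, $i>J$, by ordinary least squares.
> 4. Return the fitted function clipped to $[-B,B]$.

Each task is compared with $J$ anchors only. The algorithm uses $O\{T(nd^2+Jd^3+J^2d^2)+J^3d^3\}$ arithmetic operations, which is linear in $T$.

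## 4. Theoretical Properties

We first derive a shared representation from local agreement and turn it into risk bounds. We then give the lower bounds and combine the two sides. Throughout, let
$$\rho_k=\min\big\{d,\ \lfloor 9kd(1-\gamma)^{k-3}\rfloor\big\}.$$

### 4.1 From Local Agreement to a Shared Representation

Given $\theta$ and $Z$, let $b_\tau$ minimize $\|\beta_\tau-\theta-Z^\top b\|^2_{\Sigma_\tau}$ over $b$, and let $e_\tau$ be the minimum. Set $\Gamma_\tau=Z\Sigma_\tau Z^\top$.

**Theorem 1 (Local-to-global structure).** *Under Assumption 2, for every $k\ge2$ there are $\theta$ and $Z$ with $\operatorname{rank}Z\le\rho_k$ such that*
$$\underbrace{2\,\mathbb E\,e_\tau}_{\text{approximation}}+\underbrace{\tfrac12\,\mathbb E\|b_\tau-b_\sigma\|^2_{\Omega(\Gamma_\tau,\Gamma_\sigma)}}_{\text{pairwise overlap penalty}}\le\frac{48\,\Delta_k}{\gamma}. \tag{4}$$
*In particular, if $9kd(1-\gamma)^{k-3}<1$, then $\Delta_\infty\le24\Delta_k/\gamma$.*

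The left side of (4) is, up to constants, the COVER-MTL oracle term with common component $\theta^\top x$ and representation $Zx$. Hence agreement of any order reduces to pairwise agreement in a smaller representation. A common predictor for $k\ge C\gamma^{-1}\log d$ could also be obtained from standard sampling bounds. The exact base $1-\gamma$ comes from an identity specific to the overlap matrix, stated in Lemma 1(d). Appendix B.1 gives the proof.

The conclusion has a dimension-free form that covers kernel predictors. Let $X$ take values in a separable Hilbert space, and define overlap by (1) with an infimum. Let $\Delta_{k,R}$ be defined like $\Delta_k$, with the constraint $\|a\|\le R$.

**Corollary 1 (Dimension-free agreement).** *If Assumption 2 holds and $\mathbb E\|X\|^2\le1$, then*
$$\inf_\theta\mathbb E\|\beta_\tau-\theta\|_{\Sigma_\tau}^2\le\frac{48\,\Delta_{k,R}}{\gamma}+\frac{864\,k^2R^2(1-\gamma)^{k-3}}{\gamma^2}.$$

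The remainder decays exponentially in $k$, in contrast with the $1/k$ remainder of the dimension-free Helly theorem.

### 4.2 End-to-End Excess Risk

**Theorem 2 (Learning from agreement of order $k$).** *Suppose Assumptions 1 and 2 hold. For every $k\ge2$ with $n\ge C(\rho_k+L)$, the estimator defined by (3) satisfies*
$$\mathcal E(\widehat f)\le C\Bigg\{\underbrace{\frac{\Delta_k}{\gamma^2}}_{\text{local disagreement}}+\ \varepsilon\ +\underbrace{\frac{d^2L^5\log(T/\varepsilon)}{\gamma^2T}}_{\text{estimation across tasks}}\Bigg\}.$$

The per-task size depends on the target accuracy only through $L$. No label from the new task is needed, because its covariate distribution identifies which prototypes constrain which directions. For pairs, the efficient algorithm has a sharper guarantee.

**Theorem 3 (Pairwise agreement).** *Suppose Assumptions 1 and 2 hold, $n\ge C(d+L)$ and $T\ge2J$. Algorithm 1 satisfies*
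$$\mathcal E(\widehat f)\le C\Big\{\frac{\Delta_2}{\gamma}+\varepsilon+\frac{dL^3\log(T/\varepsilon)}{\gamma T}\Big\}.$$
*Conversely, let $d\ge2$ and $\delta\ge0$. For every $n$ and every learner under the protocol of Section 2.4, some environment satisfying both assumptions has $\Delta_2\le\delta$ and*
$$\mathcal E(\widehat f)\ge c\min\Big\{1,\ \frac\delta\gamma+\frac d{\gamma T}\Big\}.$$

Taking $\varepsilon=1/T$ shows that Algorithm 1 is minimax optimal up to logarithmic factors. In this worst-case sense, $O(L/\gamma)$ pairs per task retain the benefit of all pairs. Both proofs are in Appendix B.2.

### 4.3 Lower Bounds for Small Tasks

The following environments have centered Gaussian covariates and satisfy Assumptions 1 and 2. Their responses may be noiseless.

**Theorem 4 (Sharp lower bound).** *Let $k\ge2$ and $\gamma\in(0,1)$. Suppose the integer $m$ satisfies*
$$m\ge\frac{4k^2}{1-\gamma},\qquad d\ge\frac{4km\log m}{\gamma(1-\gamma)^k}.$$
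*There is an environment with $\Delta_k\le k^3/(2m)$ and $\mathbb E(X^\top\beta_\tau)^2\ge\gamma$ such that*
$$r_n(\mu)\ge\Big(1-\frac4m\Big)\,\mathbb E(X^\top\beta_\tau)^2\qquad\text{for all } n\le m/2 .$$

The right side is essentially the risk of predicting zero. The obstruction persists under exact agreement, with a smaller base in the exponential.

**Theorem 5 (Exact agreement).** *Let $k\ge2$, $\gamma\in(0,1)$ and*
$$n+1\le\frac d2\Big(\frac{1-\gamma}{11}\Big)^{2(k-1)} .$$
*There is an environment with $\Delta_k=0$ and $r_n(\mu)\ge1/(3\sqrt k)$.*

For $k=2$ and $\gamma=0.99$, almost every pair of tasks has an exact common predictor, yet every method has constant risk for $n\le cd$. On the same environment, Theorem 3 gives small risk from order $d$ unlabeled covariates per task. For fixed accuracy and overlap, the threshold for pairs is therefore of exact order $d$.

In both constructions, all tasks follow one linear model in latent features, a few directions of which are unobserved. Each task's features satisfy random linear constraints that determine the missing part. A learner can exploit these constraints only after seeing enough covariates to identify them. The proofs are in Appendix B.3.

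### 4.4 The Threshold

Fix a sufficiently small universal $c_0>0$. Let $n^*(d,k)$ be the least $n$ such that $r_n(\mu)\le\gamma/2$ for every environment satisfying Assumptions 1 and 2 with $\Delta_k\le c_0\gamma^3$.

**Corollary 2 (Observations per task).** *For $d,k\ge2$,*
$$c_\gamma\,\frac{d(1-\gamma)^k}{k\log d}\ \le\ n^*(d,k)\ \le\ C_\gamma\big\{kd(1-\gamma)^k+\log d\big\},$$
*where the lower bound requires $d(1-\gamma)^k\ge C_\gamma k^4\log d$. If $9kd(1-\gamma)^{k-3}<1$, then $n^*(d,k)=0$.*

For fixed $\gamma$ and $1\le n\le d$, the order of agreement needed with $n$ observations per task is consequently
$$k=\frac{\log(d/n)+O(\log\log d)}{\log\{1/(1-\gamma)\}} .$$
Groups of this size are exponentially smaller than the $d/n$ tasks whose data would be needed to fit one unrestricted predictor.

## 5. Discussion

Under covariate overlap, local agreement yields global structure at a geometric rate, and this rate determines how small the tasks may be. Pairwise comparisons suffice when each task supplies order $d$ covariates. For smaller tasks they can be entirely misleading.

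Several questions remain open. First, Theorem 2 is a statistical guarantee. We have a polynomial-time procedure for pairs but none for intermediate orders. Second, under exact agreement, Theorems 2 and 5 show exponential decay in $k$ but do not identify its base. Third, Assumption 2 requires overlap in every direction, and directions private to a task would need its own labels. Finally, our analysis concerns squared loss with a fixed initial feature map, and we report no numerical experiments.

*Appendix organization.* Appendix A collects the supporting results, and Appendix B proves the statements of Section 4.

## Appendix A. Supplementary Theory for Section 4

### A.1 Results from the Literature

**(F1)** (Tropp, 2012, Theorem 1.1.) Let $W_1,\ldots,W_J$ be independent $r\times r$ matrices with $0\preceq W_j\preceq2I$ and $\mathbb EW_j\succeq\gamma I$. Then $J^{-1}\sum_jW_j\succeq(\gamma/2)I$ except with probability $re^{-\gamma J/16}$.

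**(F2)** (Vershynin, 2012, Theorem 5.39.) Under Assumption 1, if $\operatorname{rank}Z\le\rho$ and $n\ge C\rho$, then $\Gamma_\tau/2\preceq Z\widehat\Sigma Z^\top\preceq2\Gamma_\tau$ except with probability $2e^{-cn}$.

**(F3)** (Györfi et al., 2002, Theorem 11.5.) Consider $T$ i.i.d. observations with responses in $[-B,B]$, $B\ge1$, and regression function $g$. Let the subgraphs of $\mathcal F$ have VC dimension at most $V\ge1$. The least-squares fit $\widehat g$ over $\mathcal F$, clipped to $[-B,B]$, satisfies
$$\mathbb E(\widehat g-g)^2\le2\inf_{f\in\mathcal F}\mathbb E(f-g)^2+CB^4V\log(2BT)/T .$$
In the same proof, an optimization error of $1/T$ adds $2/T$.

**(F4)** (Goldberg and Jerrum, 1995, Theorem 2.2.) Suppose membership in a set indexed by $P$ real parameters is a Boolean function of $s$ polynomial sign conditions of degree at most $D$. Then the family has VC dimension at most $2P\log_2(8eDs)$.

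### A.2 Properties of the Overlap Matrices

**Lemma 1 (Overlap calculus).** *Let $A,B\succeq0$ and $\Omega=\Omega(A,B)$.*

*(a) The map $\Omega(\cdot,\cdot)$ is symmetric, monotone and positively homogeneous. Also $\Omega\preceq2A$ and $\Omega(A,A)=A$.*

*(b) For any $Z$, $\Omega(ZAZ^\top,ZBZ^\top)\succeq Z\Omega Z^\top$, with equality for invertible $Z$. Hence $ZX$ inherits Assumption 2 from $X$.*

*(c) If $A$ and $B$ are orthogonal projections, $\Omega$ dominates the projection onto the intersection of their ranges.*

*(d) $\Omega(A^\dagger+B^\dagger)\Omega=2\Omega$.*

**Proof.** Part (a) follows from (1). Part (b) follows by restricting $a$ in (1) to the range of $Z^\top$. For (c), both matrices dominate that projection, so (a) applies.

For (d), the minimizer $a=(A+B)^\dagger Av$ in (1) satisfies $A(v-a)=Ba=\Omega v/2$. Therefore
$$\|v\|_\Omega^2=2\|v-a\|_A^2+2\|a\|_B^2=\tfrac12\|\Omega v\|^2_{A^\dagger}+\tfrac12\|\Omega v\|^2_{B^\dagger}$$
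for every $v$. ∎

Let $M=\mathbb ED_\tau$. Assumption 2 gives $\gamma\,\mathbb E\Sigma_\sigma\preceq M$, and Lemma 1(a) gives $D_\tau\preceq2\,\mathbb E\Sigma_\sigma$. Hence
$$\Sigma_\tau\preceq\frac2\gamma\,\mathbb E\Sigma_\sigma\preceq\frac2{\gamma^2}M. \tag{5}$$
We may thus restrict all covariates to the range of $M$ and change coordinates so that $M=I$. This does not increase the dimension. We use these coordinates in the next two lemmas.

**Lemma 2 (Second moment of the overlap).** *Under Assumption 2, $\mathbb ED_\tau^2\preceq I/\gamma$.*

**Proof.** The vector $\Omega_{\tau\sigma}v$ lies in the range of $\Sigma_\sigma$. For a unit vector $u$, Cauchy–Schwarz and $\mathbb E\Sigma_\sigma\preceq I/\gamma$ give
$$u^\top D_\tau v\le\mathbb E_\sigma\big(\|u\|_{\Sigma_\sigma}\|\Omega_{\tau\sigma}v\|_{\Sigma_\sigma^\dagger}\big)\le\gamma^{-1/2}\big(\mathbb E_\sigma\|\Omega_{\tau\sigma}v\|^2_{\Sigma_\sigma^\dagger}\big)^{1/2}.$$
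Maximize over $u$, square, and average over $\tau$. Exchangeability of $(\tau,\sigma)$ and Lemma 1(d) yield
$$\mathbb E\|D_\tau v\|^2\le\frac1{2\gamma}\,\mathbb E\,v^\top\Omega_{\tau\sigma}(\Sigma_\tau^\dagger+\Sigma_\sigma^\dagger)\Omega_{\tau\sigma}v=\frac1\gamma\,v^\top Mv .\qquad ∎$$

**Lemma 3 (Uncovered directions).** *Under Assumption 2, the expected number of eigenvalues of $\sum_{i=1}^jD_{\tau_i}$ below $1/\gamma$ is at most $e(j+1)(1-\gamma)^{j-1}d$.*

**Proof.** We combine a quadratic majorant, as in Bennett (1962), with the trace method of Ahlswede and Winter (2002). Put $W=\gamma D_\tau$, so that $\mathbb EW=\gamma I$ and $\mathbb EW^2\preceq\gamma I$.

For $u>0$, let $q(x)=1+q_1x+q_2x^2$ agree with $e^{-ux}$ at $0$, and to first order at $1$. Convexity gives $q_2>0$. For $x\ge0$, the interpolation remainder $e^{-ux}-q(x)$ is a negative multiple of $x(x-1)^2$, so $e^{-ux}\le q(x)$. Consequently,
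$$\mathbb Ee^{-uW}\preceq\{1+\gamma(q_1+q_2)\}I=(1-\gamma+\gamma e^{-u})I .$$
The number of eigenvalues in question is at most $e^u\operatorname{tr}\exp(-u\sum_iW_i)$. Repeated use of the Golden–Thompson inequality bounds its expectation by $e^ud(1-\gamma+\gamma e^{-u})^j$. Choose $e^u=(j+1)/(1-\gamma)$ and use $\{1+\gamma/(j+1)\}^j\le e$. ∎

### A.3 Approximation by Random Prototypes

**Lemma 4 (Prototype approximation).** *Suppose Assumptions 1 and 2 hold. Fix $\theta$ and $Z$, with $n\ge C(\operatorname{rank}Z+L)$. Draw $\sigma_1,\ldots,\sigma_J$ independently of the new task $\tau$. In (2), take $b_j=b_{\sigma_j}$, and let $A_j$ be either $\Gamma_{\sigma_j}$ or its estimate from $n$ covariates.*

*There is an event $\mathcal A$, not involving the test point $X$, with $\Pr(\mathcal A^c)\le e^{-6L}$. On this event $\Lambda\succeq\gamma\Gamma_\tau/4$, and*
$$\mathbb E\big[\mathbf 1_{\mathcal A}(f_\vartheta-X^\top\beta_\tau)^2\big]\le\mathbb Ee_\tau+\frac8\gamma\,\mathbb E\|b_\tau-b_\sigma\|^2_{\Omega(\Gamma_\tau,\Gamma_\sigma)} .$$

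**Proof.** Put $\Omega_j=\Omega(\Gamma_\tau,\Gamma_{\sigma_j})$. Let $\mathcal A$ be the event that $J^{-1}\sum_j\Omega_j\succeq\gamma\Gamma_\tau/2$, and that $Z\widehat\Sigma Z^\top$ and every $A_j$ are within a factor two of their population versions.

Given $\tau$, Lemma 1(a,b) lets us apply (F1) after whitening on the range of $\Gamma_\tau$. Together with (F2), this gives
$$\Pr(\mathcal A^c)\le de^{-\gamma J/16}+2(J+1)e^{-cn}\le e^{-6L}.$$

On $\mathcal A$, monotonicity gives $\Omega_j/2\preceq\widehat\Omega_j\preceq2\Omega_j$, so $\Lambda\succeq\gamma\Gamma_\tau/4$. The vector $\widehat b$ minimizes $b\mapsto J^{-1}\sum_j\|b-b_j\|^2_{\widehat\Omega_j}$. Hence
$$\frac\gamma4\|\widehat b-b_\tau\|^2_{\Gamma_\tau}\le\|\widehat b-b_\tau\|_\Lambda^2\le\frac1J\sum_j\|b_\tau-b_j\|^2_{\widehat\Omega_j}\le\frac2J\sum_j\|b_\tau-b_j\|^2_{\Omega_j}.$$
By orthogonality, the squared prediction error averaged over $X$ is $e_\tau+\|\widehat b-b_\tau\|_{\Gamma_\tau}^2$. Taking expectations completes the proof. ∎

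### A.4 Prediction under an Unknown Linear Constraint

**Lemma 5 (Hidden coordinate).** *Let $\omega_1,\ldots,\omega_q$ be independent uniform unit vectors in $\mathbb R^m$. Given them, for each $j$ draw $\xi_j$ and $n$ reference vectors independently from $N(0,I-\omega_j\omega_j^\top)$. Suppose $\nu=m-n\ge4$, and write $\xi=(\xi_1,\ldots,\xi_q)$.*

*For every fixed unit vector $\ell\in\mathbb R^{mq}$, and every function $h$ of the reference vectors and $(I-\ell\ell^\top)\xi$,*
$$\mathbb E(\ell^\top\xi-h)^2\ge(1+2/\nu)^{-1}.$$

**Proof.** Condition on the reference vectors. The blocks $\xi_j$ remain independent. In one block, let $P$ project onto the orthogonal complement of the reference vectors, which has dimension $\nu$. By orthogonal invariance, $\omega_j$ is uniform on the unit sphere of that complement.

It follows that $(I-P)\xi_j$ is standard Gaussian and independent of $P\xi_j$. The latter is spherically symmetric, with $R^2=\|P\xi_j\|^2\sim\chi^2_{\nu-1}$. The density of $\xi_j$ is therefore proportional to $e^{-\|x\|^2/2}/\|Px\|$.

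Its score $-x-Px/\|Px\|^2$ has mean zero and covariance
$$(I-P)+\frac{\mathbb E(R+1/R)^2}{\nu}P=(I-P)+\frac{\nu+1+(\nu-3)^{-1}}{\nu}P\preceq\Big(1+\frac2\nu\Big)I .$$
Thus the derivative $s$ of the joint log-density along $\ell$ satisfies $\mathbb Es^2\le1+2/\nu$.

Almost every line parallel to $\ell$ avoids the singular sets, which have codimension $\nu$. On such a line, the density is smooth with Gaussian tails and $h$ is constant. Integration by parts gives $\mathbb E\{(\ell^\top\xi-h)s\}=-1$ whenever the error is square integrable. Cauchy–Schwarz proves the claim. ∎

## Appendix B. Proofs for Section 4

### B.1 Proofs for Section 4.1

**Proof of Theorem 1.** Work in coordinates with $M=I$. Draw $k-2$ anchor tasks, and let $S$ and $G$ be the sums of their matrices $\Sigma$ and $D$, respectively. Then $G\preceq2S$. Let $\theta$ minimize the anchors' pooling criterion. Let $N$ be the span of the eigenvectors of $G$ with eigenvalues below $1/\gamma$.

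Take two further tasks $\tau,\sigma$. Let $a$ minimize the pooling criterion of all $k$ tasks, and denote the minimum by $\mathcal C$. The anchors' criterion at $a$ equals its minimum plus $\|a-\theta\|_S^2$, so
$$\mathcal C\ge\|a-\theta\|_S^2+\|\beta_\tau-a\|^2_{\Sigma_\tau}+\|\beta_\sigma-a\|^2_{\Sigma_\sigma}.$$
Let $a'$ be the orthogonal projection of $a$ onto $\theta+N$. By (5) and the definition of $N$,
$$\|a-a'\|^2_{\Sigma_\tau}\le\frac2{\gamma^2}\|a-a'\|^2\le\frac2\gamma\|a-\theta\|_G^2\le\frac4\gamma\|a-\theta\|_S^2 .$$
The same bound holds for $\sigma$. Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ in each seminorm gives
$$\min_{a'\in\theta+N}\big\{\|\beta_\tau-a'\|_{\Sigma_\tau}^2+\|\beta_\sigma-a'\|^2_{\Sigma_\sigma}\big\}\le\frac{16}\gamma\,\mathcal C. \tag{6}$$

Choose $Z$ with row space $N$. By orthogonality and (1), the left side of (6) equals
$$e_\tau+e_\sigma+\tfrac12\|b_\tau-b_\sigma\|^2_{\Omega(\Gamma_\tau,\Gamma_\sigma)}.$$
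Lemma 3 and Markov's inequality show that, with probability at least $1/3$ over the anchors, both
$$\dim N\le3e(k-1)(1-\gamma)^{k-3}d\qquad\text{and}\qquad\mathbb E(\mathcal C\mid\text{anchors})\le3\Delta_k .$$
Fix such anchors. Since $3e<9$, we have $\dim N\le\rho_k$, and averaging (6) proves (4). If $\rho_k=0$, then $Z=0$ and $\mathbb Ee_\tau\ge\Delta_\infty$. ∎

**Proof of Corollary 1.** Let $d\ge0$ be the largest integer with $9kd(1-\gamma)^{k-3}<1$. Let $P$ project onto the leading $d$ eigenvectors of $\mathbb E\Sigma_\tau$. The remaining eigenvalues are at most $1/(d+1)\le9k(1-\gamma)^{k-3}$.

The first inequality in (5) remains valid. For $\|a\|\le R$, it gives
$$\|a-Pa\|^2_{\Sigma_\tau}\le18kR^2(1-\gamma)^{k-3}/\gamma .$$
Hence the expected pooling cost over $a\in\operatorname{Range}(P)$ is at most
$$K=2\Delta_{k,R}+36k^2R^2(1-\gamma)^{k-3}/\gamma .$$

By orthogonality, this cost equals $k\bar e+\Delta_k^P$. Here $\bar e$ is the mean approximation error from using $PX$, and $\Delta_k^P$ is the pooling cost of the best linear predictors based on $PX$. These features inherit Assumption 2 by the argument of Lemma 1(b). Theorem 1 uses only the associated quadratic forms, so it supplies one predictor with mean error at most $\bar e+24\Delta_k^P/\gamma\le24K/\gamma$. ∎

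### B.2 Proofs for Section 4.2

In both upper bounds we apply (F3) with input $U=(\beta_\tau,\widehat\Sigma,X)$ and response $[Y]_B$. The fitted functions ignore the first component of $U$. The regression function $g(U)$ is bounded by $B$. Assumption 1 and the choice of $B$ give
$$\mathbb E\{g(U)-X^\top\beta_\tau\}^2\le\mathbb E(Y-[Y]_B)^2\le\varepsilon. \tag{7}$$

**Proof of Theorem 2.** Take $\theta$ and $Z$ from Theorem 1, and use Lemma 4 with $A_j=\Gamma_{\sigma_j}$. Clipping does not increase the distance to $g$. Averaging over the prototypes and using (4) and (7) gives
$$\inf_\vartheta\mathbb E([f_\vartheta]_B-g)^2\le C\Delta_k/\gamma^2+2\varepsilon+4B^2e^{-6L}\le C(\Delta_k/\gamma^2+\varepsilon).$$

It remains to bound the VC dimension. Write each $A_j$ as a matrix times its transpose, so that there are $O(Jd^2)$ free real parameters.

Suppose $A\succeq0$ has rank $r$ and characteristic polynomial $x^{d-r}p(x)$. Then $A^\dagger=A\,u(A)^2$, where $u(x)=\{1-p(x)/p(0)\}/x$ is a polynomial. The rank is determined by which characteristic coefficients vanish.

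Formula (2) involves $J+1$ pseudoinverses. On each of at most $(d+1)^{J+1}$ rank patterns, it is therefore a rational function of the parameters of degree at most $(2Jd)^C$. After clearing denominators, membership in the subgraph of $[f_\vartheta]_B$ is decided by at most $(2Jd)^{CJ}$ polynomial sign conditions of such degree. By (F4),
$$V\le CJ^2d^2\log(2Jd)\le Cd^2L^3/\gamma^2 .$$
Apply (F3), using $B^4\le CL^2$, and then (7). ∎

**Proof of Theorem 3.** *Upper bound.* Given the $J$ anchor tasks and their data, Algorithm 1 performs least squares on at least $T/2$ independent observations. Its function class is linear, so $V\le Jd+1$.

As a comparator, take $b_j$ to be the true coefficient of anchor $j$. With $\theta=0$ and $Z=I$, the resulting function is
$$f=X^\top\widehat b\ \mathbf 1\{\|X\|_{\Lambda^\dagger}^2\le H\}.$$
Let $\mathcal A$ be the event of Lemma 4. We split the error $\mathbb E(f-X^\top\beta_\tau)^2$ into three parts.

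- On $\mathcal A$, when the indicator equals one, Lemma 4 bounds the contribution by $16\Delta_2/\gamma$.
- On $\mathcal A$, we have $\operatorname{tr}(\Lambda^\dagger\Sigma_\tau)\le4d/\gamma$. The indicator thus vanishes with conditional probability at most $4\varepsilon^2$. Cauchy–Schwarz and $\mathbb E(X^\top\beta_\tau)^4\le C$ bound this contribution by $C\varepsilon$.
- For the event $\mathcal A^c$, note that always
$$f^2\le H\|\widehat b\|_\Lambda^2\le\frac HJ\sum_j\|b_j\|^2_{\widehat\Omega_j}\le\frac{2H}J\sum_j\|b_j\|^2_{A_j}.$$
Assumption 1 and Jensen's inequality give $\mathbb Ef^4\le CH^2$. This contribution is at most $CHe^{-3L}\le C\varepsilon$.

The result follows from (F3) and (7).

*Lower bound.* Take $K=\lfloor1/\gamma\rfloor$ equally likely groups. Their covariates are standard Gaussian on subspaces of dimension $d'=\lfloor d/2\rfloor$ with pairwise trivial intersections. Let the noise be $N(0,1)$. Assumption 2 holds, and tasks from different groups have pairwise pooling cost zero.

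First give each group one coefficient vector in $\{\pm\alpha\}^{d'}$, where $\alpha^2=\min\{1/d',K/T\}/4$. Then $\Delta_2=0$. Changing one sign changes the law of the data by Kullback–Leibler divergence $2T\alpha^2/K\le1/2$. Assouad's lemma gives risk at least $cd'\alpha^2\ge c\min\{1,d/(\gamma T)\}$.

Next give each task the coefficient $\pm s$ times a fixed unit vector in its group's subspace, with an independent fair sign and $s^2=\min\{1,K\delta\}$. Then $\Delta_2=s^2/K\le\delta$. The new task's sign is unobserved, so the risk is at least $s^2$. The larger of the two bounds proves the claim. ∎

### B.3 Proofs for Section 4.3

Both constructions have the form
$$\xi\sim N(0,Q_\tau),\qquad Y=w^\top\xi,\qquad X=\Pi\xi .$$
Here $Q_\tau$ is an orthogonal projection. The unit vector $w$ and the orthogonal projection $\Pi$ are common to all tasks. We append zero coordinates to reach dimension $d$, and use three observations.

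1. By Lemma 1(b), it suffices to verify overlap for the matrices $Q_\tau$.
2. If $a\in\operatorname{Range}(\Pi)$ and $Q_\tau(a-w)=0$, then $Y=a^\top X$ almost surely under task $\tau$. Once such an $a$ exists, Assumption 1 holds.
3. If $\ell$ is a unit vector with $\Pi\ell=0$, then $X$ is a function of $(I-\ell\ell^\top)\xi$. Moreover, $Y$ equals $(w^\top\ell)\,\ell^\top\xi$ plus a function of that same vector.

**Proof of Theorem 4.** *A set system.* Put
$$s=\Big\lceil\frac{\gamma m(m-1)}{m-2}\Big\rceil\le\gamma m+3,\qquad q=\Big\lceil\frac{2(k+1)\log m}{\gamma(1-\gamma)^k}\Big\rceil .$$
The hypothesis gives $mq\le d$. We construct sets $S_1,\ldots,S_q\subset[m]$ of size $s$ with the following property:

> $(\ast)$ For every $t\in[m]$ and $I\subset[m]\setminus\{t\}$ with $|I|\le k$, some $S_j$ contains $t$ and avoids $I$.

This is the cover-free property of Kautz and Singleton (1964). For fixed $t$ and $|I|=k$, a uniform $s$-set succeeds with probability
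$$\frac sm\prod_{i=0}^{k-1}\frac{m-s-i}{m-1-i}\ge\gamma\Big(1-\gamma-\frac{k+2}m\Big)^k\ge\frac{\gamma(1-\gamma)^k}2 .$$
The last step uses $m\ge4k^2/(1-\gamma)$. There are fewer than $m^{k+1}$ choices of $(t,I)$. A union bound over $q$ independent sets shows that a system satisfying $(\ast)$ exists.

*The environment.* The latent space is $(\mathbb R^m)^q$. A task consists of a uniform type $t\in[m]$ and independent uniform unit vectors $\omega_1,\ldots,\omega_q$. The matrix $Q_\tau$ is block diagonal, with blocks
$$\mathbf 1\{t\in S_j\}(I-\omega_j\omega_j^\top).$$
Let $e_1$ be the first coordinate vector of $\mathbb R^m$, and let every block of $w$ equal $e_1/\sqrt q$.

Choose a basis $u_1,\ldots,u_m$ of unit vectors with $(u_t^\top e_1)^2\ge1-1/m$, and denote its dual basis by $u_1^*,\ldots,u_m^*$. Put $q_t=\#\{j:t\in S_j\}$. Let $\ell_t$ be the unit vector with blocks $\mathbf 1\{t\in S_j\}u_t/\sqrt{q_t}$. Finally, let $\Pi$ project onto the orthogonal complement of $\ell_1,\ldots,\ell_m$.

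*Overlap.* Fix a block used by $\tau$. An independent task uses it with probability $s/m$. In that case, the two ranges intersect in a uniformly random hyperplane of $\omega_j^\perp$. Lemma 1(c) gives
$$\mathbb E_\sigma\Omega(Q_\tau,Q_\sigma)\succeq\frac sm\cdot\frac{m-2}{m-1}\,Q_\tau\succeq\gamma Q_\tau .$$

*Agreement.* Consider at most $k$ tasks with distinct types, forming the set $I$. For each $t\in[m]$, use $(\ast)$ to choose $j(t)$ such that $S_{j(t)}$ contains $t$ and avoids $I\setminus\{t\}$.

Define a vector $v_t$ supported on block $j(t)$. If $t\in I$, this block is the vector $\omega_{j(t)}$ of the task of type $t$. If $t\notin I$, it is $u_t^*$. Every $v_t$ is annihilated by the covariance matrix of every task under consideration.

For $t\ne t'$, we have $\ell_t^\top v_{t'}=0$ in two cases. If $t\in I$, this holds because $t\notin S_{j(t')}$. If $t,t'\notin I$, it holds by duality. The matrix $(\ell_t^\top v_{t'})$ is therefore triangular after reordering, and its diagonal is almost surely nonzero.

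Some $a=w+\sum_t\alpha_tv_t$ is thus orthogonal to every $\ell_t$. By observation 2, it fits all the tasks exactly. In particular, each single task follows a linear model. Two of $k$ random tasks share a type with probability at most $k^2/(2m)$, and $\mathcal C\le k$ always. Hence $\Delta_k\le k^3/(2m)$.

*Risk.* Since $\mathbb Eq_t/q=s/m$,
$$\mathbb EY^2=\frac sm\Big(1-\frac1m\Big)\ge\gamma,\qquad \mathbb E(w^\top\ell_t)^2\ge\frac sm\Big(1-\frac1m\Big)=\mathbb EY^2 .$$
Reveal the new task's type $t$, the latent vectors of its $n$ observations, and $(I-\ell_t\ell_t^\top)\xi$ for the test point. These determine everything the learner sees.

Apply Lemma 5 to the $q_t$ active blocks, with $\nu\ge m/2$. Given $t$, the risk is at least $(w^\top\ell_t)^2/(1+4/m)$. Averaging over $t$ completes the proof. ∎

**Proof of Theorem 5.** *The environment.* Put $p=k-1$ and $r=1+\lceil2p/(1-\gamma)\rceil$. Let $\mathcal H$ be the space of symmetric $p$-tensors over $\mathbb R^r$. Its dimension satisfies
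$$r\le q:=\binom{r+p-1}p\le\Big(\frac{11}{1-\gamma}\Big)^p .$$
Set $m=(n+1)q+3$, so that $mq\le2(n+1)q^2\le d$.

The latent space is $\mathbb R^m\otimes\mathcal H$. A task consists of independent uniform unit vectors $\omega\in\mathbb R^m$ and $\lambda\in\mathbb R^r$, with
$$Q_\tau=(I-\omega\omega^\top)\otimes(I-\lambda\lambda^\top)^{\otimes p}.$$
Let $F\subset\mathbb R^r$ be a fixed plane and $f\in F$ a unit vector. Set $w=e_1\otimes f^{\otimes p}$. Let $\Pi$ project onto the orthogonal complement of $\{e_1\otimes h^{\otimes p}:h\in F\}$.

*Overlap.* For another task $(\omega',\lambda')$, the two ranges both contain the tensor product of $\{\omega,\omega'\}^\perp$ with the symmetric tensors over $\{\lambda,\lambda'\}^\perp$.

On tensors over $\lambda^\perp$, the projection onto the second factor is $(I-uu^\top)^{\otimes p}$, where $u$ is uniform on the unit sphere of $\lambda^\perp$. It dominates the identity minus the sum of the $p$ operators that apply $uu^\top$ to one factor. Its mean therefore dominates $\{1-p/(r-1)\}I$. Lemma 1(c) gives overlap at least
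$$\Big(1-\frac1{m-1}\Big)\Big(1-\frac p{r-1}\Big)\ge\Big(1-\frac{1-\gamma}2\Big)^2\ge\gamma .$$

*Agreement.* Identify $a\in\mathbb R^m\otimes\mathcal H$ with the homogeneous polynomial map $h\mapsto a(h)\in\mathbb R^m$ obtained by contraction with $h^{\otimes p}$. Then $a\in\operatorname{Range}(\Pi)$ exactly when $e_1^\top a(h)=0$ on $F$. Also, $Q_\tau(a-w)=0$ exactly when $a(h)-w(h)\in\operatorname{span}(\omega)$ for all $h\perp\lambda$.

For $k$ independent tasks $(\omega_i,\lambda_i)$, take
$$a(h)=(f^\top h)^pe_1-\sum_{i=1}^k\alpha_i\,\omega_i\prod_{j\ne i}\lambda_j^\top h .$$
On $\lambda_i^\perp$, only the $i$th term of the sum survives. The second condition thus holds for every task.

Almost surely, all $e_1^\top\omega_i$ are nonzero and the restrictions of the $\lambda_j$ to $F$ are pairwise nonproportional. By Lagrange interpolation, the $k$ products then form a basis of the degree-$p$ forms on $F$. We can therefore choose the $\alpha_i$ to satisfy the first condition. Hence each task follows a linear model, and $\Delta_k=0$.

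*Risk.* Reveal $\lambda$. Let $h$ be a unit vector in $F\cap\lambda^\perp$, and set $\ell=e_1\otimes h^{\otimes p}$. Then $\Pi\ell=0$ and $w^\top\ell=(f^\top h)^p$.

Choose an orthonormal basis of the symmetric tensors over $\lambda^\perp$ that begins with $h^{\otimes p}$. In this basis, and given $\omega$, each latent vector consists of at most $q$ independent $N(0,I-\omega\omega^\top)$ columns.

Reveal all columns of the $n$ observations, and all of the test vector except $\ell^\top\xi$. Apart from the first test column, there are at most $(n+1)q-1=m-4$ columns. Lemma 5, with one block and $\nu\ge4$, bounds the conditional risk below by $\frac23(f^\top h)^{2p}$.

The line spanned by $h$ is uniform in $F$, so
$$r_n(\mu)\ge\frac23\binom{2p}p4^{-p}\ge\frac1{3\sqrt p}\ge\frac1{3\sqrt k}.\qquad ∎$$

### B.4 Proof for Section 4.4

**Proof of Corollary 2.** For the upper bound, take $\varepsilon=c_0\gamma$ in Theorem 2 and let $T\to\infty$. This gives $r_n(\mu)\le2Cc_0\gamma\le\gamma/2$. If $\rho_k=0$, Theorem 1 gives $r_0(\mu)\le\Delta_\infty\le24c_0\gamma^2\le\gamma/2$.

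For the lower bound, apply Theorem 4 with
$$m=\Big\lfloor\frac{\gamma(1-\gamma)^kd}{4k\log d}\Big\rfloor .$$
The stated condition ensures that $m\ge4k^2/(1-\gamma)$ and $k^3/(2m)\le c_0\gamma^3$. For $n\le m/2$, we then have $r_n(\mu)\ge(1-4/m)\gamma>\gamma/2$. ∎

## References

Adiprasito, K., Bárány, I., Mustafa, N. H. and Terpai, T. (2020). Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry* 64.

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory* 48.

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N. and Ullman, J. (2024). Metalearning with very few samples per task. *COLT*.

Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications* 26.

Baxter, J. (2000). A model of inductive bias learning. *Journal of Artificial Intelligence Research* 12.

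Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F. and Vaughan, J. W. (2010). A theory of learning from different domains. *Machine Learning* 79.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association* 57.

Blanchard, G., Lee, G. and Scott, C. (2011). Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*.

Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13.

Dinur, I. and Kaufman, T. (2017). High dimensional expanders imply agreement expanders. *FOCS*.

Du, S. S., Hu, W., Kakade, S. M., Lee, J. D. and Lei, Q. (2021). Few-shot learning via learning the representation, provably. *ICLR*.

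Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics* 51.

Fifty, C., Amid, E., Zhao, Z., Yu, T., Anil, R. and Finn, C. (2021). Efficiently identifying task groupings for multi-task learning. *NeurIPS*.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10.

Kim, S.-J. (2026). Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126.

Li, D., Nguyen, H. L. and Zhang, H. R. (2023). Identification of negative transfers in multitask learning using surrogate models. *Transactions on Machine Learning Research*.

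Standley, T., Zamir, A., Chen, D., Guibas, L., Malik, J. and Savarese, S. (2020). Which tasks should be learned together in multi-task learning? *ICML*.

Sui, Y., Xu, Q., Bai, Y. and Qu, A. (2025). Multi-task learning with covariate-overlap regularization. arXiv:2505.24281.

*Tensor Geometry of Shared Representations: Information, Realizability, and Learning* (2026). arXiv:2612.37997.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Wu, S., Zhang, H. R. and Ré, C. (2020). Understanding and improving information transfer in multi-task learning. *ICLR*.
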